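# Corrected Expected Improvement Can Miss the Maximum with Probability One

Claude

*Autonomous unpublished manuscript*

## Abstract

Under noisy observations, expected improvement (EI) is usually computed as if the value of the incumbent were known. Zhou, Ma and Blaschko (2023) corrected the formula to account for the posterior uncertainty of that value. We ask whether the corrected rule ever removes the uncertainty that it accounts for. For the Matérn-1/2 kernel on an interval, with the objective drawn from the algorithm's own prior, it almost surely does not. For every length scale, positive noise profile and initial design, all evaluations stay a positive amount below the maximum. Cumulative regret is therefore linear, and the termination criterion is never met for small thresholds. Uncorrected EI converges almost surely in the same model. For the squared exponential kernel and every Matérn kernel with $\nu\ge1/2$, in every dimension, we prove failure with positive probability from a random initial design. This disproves the sublinear regret bound stated for the corrected rule.

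## 1 Introduction

Bayesian optimization searches for a maximizer $x^*$ of an unknown function $f$ on a compact set $\mathcal X$ from noisy evaluations. It fits a Gaussian process (GP) to the data and evaluates $f$ where an acquisition function is largest. Let $a$ be the incumbent, that is, the evaluated point with the largest posterior mean $\mu(a)$. Plug-in EI scores a candidate $x$ by $\mathbb E(f(x)-\mu(a))_+$. Zhou, Ma and Blaschko (2023) use $\mathbb E(f(x)-f(a))_+$ instead, and recommend it as a replacement for the standard formula.

The corrected score rewards a candidate for uncertainty about the incumbent, yet it is zero at the incumbent itself. On a finite domain this is an evident defect, because the incumbent cannot be re-evaluated. On a continuous domain it looks harmless, because nearby points carry almost the same information. This raises a question about the unmodified rule: *does corrected EI on a continuum learn the value of its own incumbent?*

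We show that it need not, and that for the Matérn-1/2 kernel it almost surely does not. If the posterior mean has a sharp peak at the incumbent, nearby points have small scores, since their uncertainty is shared with the incumbent and cancels. A runner-up on another peak keeps a fixed positive score however often it is evaluated. The search can then remain at the runner-up forever. The main work is to prove that a rough sample path offers this trap at infinitely many scales, each time with probability bounded below.

## 2 Related work

Without noise, EI is consistent under its own prior (Vazquez and Bect, 2010; Bect, Bachoc and Ginsbourger, 2019). The counterexamples of Yarotsky (2013) concern objectives of prior probability zero. With noise, Wang, Wang, Ng and Petra (2025) proved sublinear regret for plug-in EI with the incumbent used here, for Lipschitz sample paths of squared exponential and Matérn priors.

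On finite domains, the corrected score is known as complete expected improvement (Salemi, Nelson and Staum, 2014; Salemi, Song, Nelson and Staum, 2019). It also selects the challenger in top-two EI (Qin, Klabjan and Russo, 2017), and Chen and Ryzhov (2019) obtain optimal sampling allocations from it. All these methods evaluate the incumbent by a separate rule, so the need for such a rule on finite domains is known. Zhou et al. (2023) maximize the score over a continuum with no separate rule. Following Nguyen et al. (2017), they state a sublinear regret bound up to a termination time.

The failure studied here is a form of incomplete learning, as in Lai and Robbins (1982). To study an adaptive design near the unknown maximizer, we replace $x^*$ by a sample from a Gibbs measure. This borrows the exponential mechanism of McSherry and Talwar (2007), and the principle that stable selection causes little bias (Dwork et al., 2015).

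Our main contribution is the almost sure failure in Theorem 1. To our knowledge, inconsistency of corrected EI on a continuous domain has not been published before, even with positive probability.

## 3 Bayesian optimization

### 3.1 Modelling with Gaussian processes

Let $f\sim\mathcal{GP}(0,k)$ have continuous paths, with $k$ strictly positive definite, and put $f^*=\max f$. We observe $y_t=f(x_t)+\varepsilon_t$. The noise is independent, centered and Gaussian with standard deviation $\upsilon_t=\upsilon(x_t)$, where $\upsilon$ is known, continuous and positive. The first $t_0\ge1$ points form the initial design. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

Let $\mathcal F_t$ be generated by the first $t$ evaluations, and let $\mathbb P_t=\mathbb P(\cdot\mid\mathcal F_t)$. Write $\mu_t,k_t,\sigma_t^2,\rho_t$ for the posterior mean, covariance, variance and correlation. Write $s_t(x,y)$ for the posterior standard deviation of $f(x)-f(y)$.

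For every sequential design, almost surely $\mu_t\to\mu_\infty$ and $k_t\to k_\infty$ uniformly, and the law of $f$ given $\mathcal F_\infty$ is $\mathcal{GP}(\mu_\infty,k_\infty)$ (Bect et al., 2019, Proposition 2.9). Let $S$ be the set of limit points of the sequence $(x_t)$. Averaging nearby observations shows that $\sigma_\infty=0$ on $S$. Hence $\mu_\infty=f$ on $S$.

### 3.2 Corrected expected improvement

Let $\phi,\Phi$ be the standard normal density and distribution function, and put $\tau(z)=z\Phi(z)+\phi(z)$. For a standard normal $N$, define
$$G(u,s)=\mathbb E(u+sN)_+=s\,\tau(u/s).$$
This function is convex, positively homogeneous and nondecreasing in both arguments. For $t\ge t_0$, let the incumbent $a_t$ maximize $\mu_t$ over $\{x_1,\dots,x_t\}$. Put $u_t(x)=\mu_t(x)-\mu_t(a_t)$ and $s_t(x)=s_t(x,a_t)$. Corrected EI is
$$\alpha_t(x)=G(u_t(x),s_t(x)),\qquad x_{t+1}\in\arg\max_{\mathcal X}\alpha_t,\qquad \alpha_t^*=\alpha_t(x_{t+1})>0 .$$
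Ties are broken by any measurable rule. Plug-in EI uses $\sigma_t(x)$ in place of $s_t(x)$.

## 4 Failure of corrected expected improvement

**Theorem 1.** Let $\mathcal X$ be a nondegenerate compact interval and let $k$ be the Matérn-1/2 kernel, with any amplitude and length scale. For every initial design, corrected EI satisfies almost surely
$$\inf_t\alpha_t^*>0\qquad\text{and}\qquad\sup_t f(x_t)<f^* .$$
In particular, $\inf_T R_T/T>0$, and no recommendation chosen among the evaluated points is consistent.

Smoother kernels and higher dimensions are treated in Section 5. Throughout, $c$ and $C$ are positive constants whose values may change.

### 4.1 Derivation of a selection inequality

**Lemma 1.** Let $b=x_{t+1}$ and $z=u_t(b)/s_t(b)$. For every $x$,
$$\mu_t(x)-\mu_t(b)\le(1+|z|)\,s_t(x,b),\tag{1}$$
$$\mu_t(x)-\mu_t(b)\le\big(s_t^2(b)-s_t^2(x)\big)_+/\alpha_t^* .\tag{2}$$

*Proof.* The gradient of $G$ at $(u_t(b),s_t(b))$ is $(\Phi(z),\phi(z))$. Convexity and $\alpha_t(x)\le\alpha_t(b)$ give
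$$\mu_t(x)-\mu_t(b)\le\frac{\phi(z)}{\Phi(z)}\big(s_t(b)-s_t(x)\big).$$
The Mills ratio bound $\phi(z)/\Phi(z)\le1+z_-$ gives (1). For (2), multiply the right side by $1=s_t(b)\tau(z)/\alpha_t^*$ and use $\phi(z)\tau(z)/\Phi(z)\le\phi(z)(1+z_+)\le1$. ∎

### 4.2 Termination criterion

Zhou et al. stop at $t_\kappa=\inf\{t\ge t_0:\alpha_t^*<\kappa\}$ and define the profit as the incumbent's value minus $\kappa t_\kappa$. By Theorem 1, this profit is $-\infty$ with probability tending to one as $\kappa\to0$. Let
$$L=\{\inf_t\alpha_t^*=0\}$$
be the event that every positive threshold is reached.

**Lemma 2.** Almost surely on $L$, we have $\sigma_\infty\equiv0$.

*Proof.* Take a subsequence along which $\alpha_t^*\to0$ and $a_t\to a$. Since $G(u,s)>0$ for $s>0$, we get $s_\infty(x,a)=0$ for every $x$. Thus $\sigma_\infty$ is constant, and it vanishes on $S$. ∎

For comparison, every design satisfies $u_t(x_{t+1})_++\sigma_t(x_{t+1})\to0$, by compactness and uniform convergence. Under plug-in EI this quantity bounds the maximal score. It follows that $\sigma_\infty\equiv0$ and $\max u_t\to0$, so $f(a_t)\to f^*$ almost surely. The failure in Theorem 1 is therefore caused by the correction.

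### 4.3 Theoretical properties for the Matérn-1/2 kernel

After rescaling, $\mathcal X=[0,\ell]$ and $k(x,y)=e^{-|x-y|/2}$.

We use $O_P$ and $o_P$ in the usual sense as the small parameters tend to zero. We write $U\asymp_Pv$ if both $U/v$ and $v/U$ are $O_P(1)$. A statement about a stopping time is made only on the event that the time is finite. Lemmas 3, 4, 5 and 8 are proved in Appendix A.

#### 4.3.1 Auxiliary definitions and lemmas

Define the precision measure $n_t=\sum_{i\le t}\upsilon_i^{-2}\delta_{x_i}$. The squared norm in the reproducing kernel Hilbert space (RKHS) of $k_t$ is the energy
$$\mathcal E_t(\varphi)=\int\varphi'^2\,dx+\int\varphi^2\,dm_t,\qquad m_t=\tfrac14dx+\tfrac12(\delta_0+\delta_\ell)+n_t .$$
In particular, $\sigma_t^2(x)\ge\varphi(x)^2/\mathcal E_t(\varphi)$ and $s_t^2(x,y)\ge(\varphi(x)-\varphi(y))^2/\mathcal E_t(\varphi)$.

**Lemma 3.** The following hold for every design.

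(a) The function $k_t(\cdot,y)$ is positive and 1-Lipschitz. It increases to the left of $y$ and decreases to the right, and $\int k_t(\cdot,y)\,dn_t\le1$. Moreover, $\sigma_t^2$ is 1-Lipschitz and $s_t^2(x,y)\le|x-y|$.

(b) The posterior is Markov, with $\rho_t(x,y)=\exp\big(-\frac12\big|\int_x^y\sigma_t^{-2}\big|\big)$.

(c) Let $I$ be an interval of length $r\le1$. If $n_t(I)\ge1/r$, then $\sigma_t^2\le2r$ on $I$. If $n_t(I)\le2/r$, then the symmetric tent of height one on $I$ has energy at most $7/r$, so $\sigma_t^2\ge r/7$ at the midpoint.

(d) If $\sigma_t^2\le Cr$ at a point of an interval $I$ of length $r$, then $r^{-1/2}\sup_I|f-\mu_t|$ has sub-Gaussian tails under $\mathbb P_t$, with constants depending only on $C$.

By (a), $s_t^2(\cdot)$ is 3-Lipschitz and $|s_t^2(x)-\sigma_t^2(a_t)|\le\sigma_t^2(x)$. So (2) gives, for $b=x_{t+1}$,
$$\mu_t(x)-\mu_t(b)\le\min\{3|x-b|,\ \sigma_t^2(x)+\sigma_t^2(b)\}/\alpha_t^* .\tag{3}$$
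By Lemmas 2 and 3(c), on $L$ every nondegenerate interval is evaluated infinitely often.

**Lemma 4.** The maximizer $x^*$ is almost surely unique and interior, and its law has no atoms. Put $\omega(v)=\max(v,1/v)^{1/100}$. Let $\Xi_\Delta$ be the least constant such that
$$\frac{\sqrt{|v|}}{\Xi_\Delta\,\omega(|v|/\Delta)}\le f^*-f(x^*+v)\le\Xi_\Delta\,\omega(|v|/\Delta)\sqrt{|v|}$$
whenever $v\neq0$ and $x^*+v\in\mathcal X$. The family $(\Xi_\Delta)_{\Delta>0}$ is tight.

Let $\bar f_t$ be the 0.99-quantile of $f^*$ under $\mathbb P_t$. The next lemma says that termination is reliable when it occurs.

**Lemma 5.** Let $p=a_{t_\kappa}$. As $\kappa\to0$,
$$\sup_{t\ge t_\kappa}\Big(\sigma_t(p)+|\mu_t(p)-f^*|+|\mu_t(a_t)-f^*|+|\bar f_t-f^*|\Big)=O_P(\kappa).$$

We next show that the search often leaves an interval near $x^*$ poorly explored. For small parameters $\Delta$ and $\eta$, set
$$\kappa_1=\eta\sqrt\Delta,\qquad h=\eta^4\Delta,\qquad r=\eta^{10}\Delta,\qquad\kappa_2=\eta^{11}\sqrt\Delta .$$
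Limits are taken as $(\Delta,\eta)\to(0,0)$, with no relation between the two.

For $x\in\mathcal X$ and $i\in\{0,1\}$, let $q_i=x+ih$, and define
$$I_i=[q_i-r/2,\,q_i+r/2],\qquad J=[x-h,\,x+2h],$$
$$T_i=\inf\{t\ge t_0:\ x_{t+1}\in I_i,\ n_t(I_i)\ge1/r\}.$$
These are stopping times. For small $r$ we have $n_{T_i}(I_i)\le2/r$, also when $T_i=\infty$.

Given $f$, and independently of the noise, draw $X$ from the density $\pi_f\propto e^{f/\sqrt\Delta}$. The algorithm does not see $X$. Lemma 4 gives
$$|X-x^*|\asymp_P\Delta,\qquad f^*-f(X)\asymp_P\sqrt\Delta .\tag{4}$$
Indeed, suppose that $\Xi_\Delta\le M$ and that $x^*$ is at distance at least $\Delta$ from the boundary. Then $(X-x^*)/\Delta$ has density at most $C_Me^{-|v|^{0.49}/M}$. We use the intervals and times above at $x=X$, and discard the event $J\not\subset\mathcal X$, which has probability $o(1)$.

**Lemma 6.** Fix $x$, and let $\mathcal G$ be either $\mathcal F_{T_i}$ or the $\sigma$-field generated by $f(x)$. Put
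$$\xi=f-\mathbb E[f\mid\mathcal G],\qquad f^\perp=f-\mathbb E[\xi\mid\mathcal G,\xi|_J].$$
Then $\|f-f^\perp\|_\infty=\sup_J|\xi|$. The law of $\xi|_J$ given $(\mathcal G,f^\perp,X=x)$ is within total variation distance $C\eta^2$ of its law given $\mathcal G$.

*Proof.* The function $f-f^\perp$ equals $\xi$ on $J$. Beyond an endpoint $e$ of $J$, the Markov property makes it a multiple of $\xi(e)$ by a factor in $[0,1]$. The factor is $k_{T_i}(\cdot,e)/\sigma_{T_i}^2(e)$ in the first case and $k(\cdot,e)$ in the second. This proves the first claim.

Given $\mathcal G$, the processes $\xi|_J$ and $f^\perp$ are independent. The variance of $\xi$ is at most $4h$ on $J$. As in Lemma 3(d), $U=h^{-1/2}\sup_J|\xi|$ is therefore uniformly sub-Gaussian. Conditioning on $X=x$ reweights the law by $\pi_f(x)$, and
$$e^{-2\eta^2U}\le\pi_f(x)/\pi_{f^\perp}(x)\le e^{2\eta^2U}.$$
Integrating over $\xi|_J$ proves the second claim. ∎

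Ordinary Gaussian estimates thus remain valid at $x=X$:
$$\sup_J|f-f(X)|+\sup_J|f-\mu_{T_i}|=O_P(\sqrt h),\qquad|f(q_1)-f(q_0)|\asymp_P\sqrt h,\tag{5}$$
$$\sup_{I_j}|\mu_{T_i}-f(q_j)|=o_P(\sqrt h)\quad\text{on }\{T_j\le T_i\}.\tag{6}$$
For (6), apply Lemma 3(c,d) on $I_j$ and use $r=o(h)$.

**Lemma 7.** Let $B=\{\max(T_0,T_1)<t_{\kappa_1}\}$. For every fixed event $A$ determined by $f$ and the observations, $\mathbb P(A\cap B)\le\frac12\mathbb P(A)+o(1)$.

*Proof.* On $B$, let $T_i<T_j$ be the two times in order. At both times, the right side of (3) is at most $6h/\kappa_1=6\eta\sqrt h$ for points of $I_0\cup I_1$. Applying (3) and (6) at $T_i$ and then at $T_j$ gives
$$\mu_{T_i}(q_j)\le f(q_i)+o_P(\sqrt h),\qquad f(q_i)\le f(q_j)+o_P(\sqrt h).$$
If also $f(q_j)\le\mu_{T_i}(q_j)$, then $|f(q_1)-f(q_0)|=o_P(\sqrt h)$. By (5), this case has probability $o(1)$. Hence
$$\mathbb P(A\cap B)\le\sum_{i\ne j}\mathbb P\big(A,\ T_i<T_j,\ f(q_j)>\mu_{T_i}(q_j)\big)+o(1).$$

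Approximate $1_A$ in $L^1$ by a $[0,1]$-valued function $\chi(y_1,\dots,y_m,f)$ that is uniformly Lipschitz in $f$ for the supremum norm. For small $r$ we have $T_i\ge m$. By (5), replacing $f$ by $f^\perp$ inside $\chi$ changes its expectation by $o(1)$.

The event $\{T_i<T_j\}$ belongs to $\mathcal F_{T_i}$. By Lemma 6, given $(\mathcal F_{T_i},f^\perp,X)$, the event $f(q_j)>\mu_{T_i}(q_j)$ has probability $\frac12+O(\eta^2)$. The two orders of $T_0,T_1$ are disjoint events, so the claim follows. ∎

**Definition 1.** Let $b=x_{t+1}$ and $\sigma=\sigma_t(b)$. Round $t$ is *$K$-exposed* if:

(i) $u_t(b)=-K\sigma$, and $-2K\sigma\le u_t\le-K\sigma/2$ on $[b-K\sigma^2,b+K\sigma^2]\subset\mathcal X$;

(ii) $\sigma_t(a_t)\le\sigma/K$ and $\bar f_t-\mu_t(a_t)\le\sigma/K$;

(iii) $\sigma^2\le K^{-3}\min(1,\min\upsilon^2)$ and $\sigma^2|\mu_t(a_t)|\le1$.

At such a round the incumbent is accurately known, and the search is about to test an unlikely challenger. If the challenger overtakes quickly, it becomes a sharp but uncertain incumbent, and the search stops evaluating near it.

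**Lemma 8.** There is an absolute constant $K_0$ such that $\mathbb P_t(L^c)\ge\frac14e^{-10K^4}$ at every $K$-exposed round with $K\ge K_0$.

#### 4.3.2 Lower bound for the acquisition value $\alpha_t^*$

Suppose that $\mathbb P(L)>0$. On $L$, both $T_0$ and $T_1$ are finite. By Lemma 7, with probability at least $\mathbb P(L)/2-o(1)$, the event $L$ holds and one of them, say $t=T_i$, satisfies $t\ge t_{\kappa_1}$. We show that this round satisfies (i) and (ii), outside events of probability $o(1)$.

Put $b=x_{t+1}$, $\sigma=\sigma_t(b)\le\sqrt{2r}$, $\Gamma=-u_t(b)$ and $z=-\Gamma/s_t(b)$. By (4), (5) and Lemma 5,
$$\Gamma\asymp_P\sqrt\Delta,\qquad\sup_J|u_t+\Gamma|=O_P(\sqrt h).\tag{7}$$
Apply (1) with $x=a_{t_{\kappa_1}}$. Lemma 5 gives $\Gamma\le(1+|z|)\,O_P(\kappa_1)$, so $1/|z|=O_P(\eta)$. Consequently,
$$\alpha_t^*=\Gamma\,\tau(z)/|z|\le\Gamma\phi(z)<\kappa_2 .$$
Thus $t\ge t_{\kappa_2}$, and Lemma 5 applies again with $p=a_{t_{\kappa_2}}$. Since $\alpha_t^*\ge\alpha_t(p)\ge\phi(0)s_t(p)+u_t(p)$, we obtain
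$$\sigma_t(a_t)=O_P(\kappa_2),\qquad\bar f_t-\mu_t(a_t)=O_P(\kappa_2).\tag{8}$$

Lemma 3(c) and (8) give $s_t(q_i)\ge\sqrt r/3$, and (7) gives $u_t(q_i)\ge-2\Gamma$. If $s_t(b)\le s_t(q_i)/2$, homogeneity of $G$ would give $\alpha_t(q_i)\ge2\alpha_t(b)$, which is impossible. Hence $\sigma\ge\sqrt r/7$.

With $K=\Gamma/\sigma$, it follows that
$$K\asymp_P\eta^{-5},\qquad K\sigma^2=O_P(\eta^5\Delta)=o_P(h),\qquad\sigma/K\asymp_P\kappa_2/\eta .$$
Together with (7) and (8), this proves (i) and (ii), with $K_0\le K\le\eta^{-6}$.

Now fix a sufficiently small $\eta$ and let $\Delta\to0$. Condition (iii) then holds with probability tending to one, and $T_i\to\infty$. So on a subset of $L$ of positive probability, infinitely many rounds are $K$-exposed with $K\in[K_0,\eta^{-6}]$. By Lemma 8, $\limsup_t\mathbb P_t(L^c)>0$ on this subset. This contradicts Lévy's zero–one law. Therefore $\mathbb P(L)=0$, which is the first claim of Theorem 1.

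#### 4.3.3 Lower bounding the regret

We must still exclude that a stalled search approaches $x^*$. Let $A=\{x^*\in S\}$ and suppose that $\mathbb P(A)>0$. Let $\hat x$ be the leftmost maximizer of $\mu_\infty$ on $S$, and put $\hat y=\mu_\infty(\hat x)=\max_Sf$. Both are $\mathcal F_\infty$-measurable. On $A$ we have $\hat x=x^*$ and $\hat y=f^*$.

Since $\mathbb P(L)=0$, we have $\mathbb P(t_{\kappa_1}=\infty)\to1$. By Lemma 7, with probability at least $\mathbb P(A)/2-o(1)$, the event $A$ holds and some $T_i$ is infinite. In that case $n_\infty(I_i)\le2/r$.

Fix a small $\eta$. By (4) and (5), there is a constant $M$ such that the following holds for all small $\Delta$ with probability at least $\mathbb P(A)/3$. For some integer $|j|\le M$, the interval $I=\hat x+[jr/2,(j+1)r/2]$ lies in $\mathcal X$ and
$$f^*=\hat y,\qquad n_\infty(I)\le2/r,\qquad\min_If\ge\hat y-M\sqrt r .\tag{9}$$
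Hence (9) has probability at least $c$ for some deterministic $j$, with $c$ independent of $\Delta$.

Let $\varphi$ be the tent of height $2M\sqrt r$ on this interval. It is $\mathcal F_\infty$-measurable. When $n_\infty(I)\le2/r$, Lemma 3(c) gives $\mathcal E_t(\varphi)\le56M^2$ for all $t$, so the same bound holds for its squared norm in the RKHS of $k_\infty$. The Cameron–Martin formula and the Cauchy–Schwarz inequality then give
$$\mathbb P_\infty(f\in E+\varphi)\ge e^{-56M^2}\,\mathbb P_\infty(f\in E)^2$$
for every measurable set $E$ of paths.

Adding $\varphi$ to a path that satisfies (9) moves its maximum into $(\hat y,\hat y+2M\sqrt r]$. Taking expectations and using Jensen's inequality,
$$\mathbb P\big(0<f^*-\hat y\le2M\sqrt r\big)\ge e^{-56M^2}c^2 .$$
The left side tends to zero as $\Delta\to0$. This contradiction shows that $x^*\notin S$ almost surely.

Finally, each finite-time posterior is absolutely continuous with respect to the prior, under which $x^*$ has no atoms. So almost surely no $x_t$ equals $x^*$. The closure of the design therefore misses the unique maximizer, and $\sup_tf(x_t)<f^*$. This completes the proof of Theorem 1. ∎

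## 5 Smooth kernels and higher dimensions

The next result covers the squared exponential kernel, the rational quadratic kernel and the Matérn kernels with $\nu\ge1/2$, at every length scale.

**Theorem 2.** Let $\mathcal X=[0,1]^d$ and $k(x,y)=g(\|x-y\|)$, where $g\in C^1[0,\infty)$, $g(0)=1$ and $g'<0$ on $(0,\infty)$. Let the initial design consist of any number $t_0\ge1$ of independent uniform points. With positive probability, $\inf_t\alpha_t^*>0$ and all evaluations after round $t_0+1$ are made at one suboptimal point.

This holds for $f\sim\mathcal{GP}(0,k)$, where the incumbent may also be required to remain at a suboptimal point. It also holds for a fixed function in the RKHS of $k$.

*Proof.* Let $a=(0,1,\dots,1)$, $b=(1,\dots,1)$ and $x_\circ=(\frac12,0,\dots,0)$. For $e\in\{a,b\}$, let $H_e$ be the closed half of the cube that is nearer to $e$. If $x\in H_e$ and $\|x'-x_\circ\|_\infty\le1/8$, then
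$$\|e-x'\|^2-\|x-x'\|^2=\sum_j(e_j-x_j)(e_j+x_j-2x_j')\ge\tfrac14\|x-e\|_1 .$$
Since $\|e-x'\|\ge3/8$, it follows that $k(x,x')-k(e,x')\ge c\|x-e\|$.

For large $\Lambda$, choose $x'=(x_1',0,\dots,0)$ with $x_1'\in(\frac12,\frac58)$ so that $f_\circ=-\Lambda k(\cdot,x')$ satisfies $f_\circ(a)-f_\circ(b)=4$. Fix any $f$ within $\gamma$ of $f_\circ$ at $a$ and $b$, where $\gamma\le1/2$ is chosen below. The following conditions hold together with positive probability.

- The initial points are within $1/8$ of $x_\circ$ in the supremum norm. Moreover, $\mu_{t_0}=-\sum_ic_ik(\cdot,x_i)$ with all $c_i>\Lambda/t_0$, and $\|\mu_{t_0}-f_\circ\|_\infty<\gamma$. Here we use that the coefficients have a positive density given the design.
- The standardized noise in round $t_0+1$, and all running averages of the later standardized noises, are at most $\gamma/\max\upsilon$ in absolute value. Here we use the strong law of large numbers.

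We show by induction that $x_{t_0+1}=a$ and that all later evaluations are at $b$. Write $\mathbf e=(a,b)$. As long as this pattern holds,
$$\mu_t=\mu_{t_0}+k_{t_0}(\cdot,\mathbf e)W_tv_t,\qquad k_t=k_{t_0}-k_{t_0}(\cdot,\mathbf e)W_tk_{t_0}(\mathbf e,\cdot),$$
where $0\preceq W_t\preceq k_{t_0}(\mathbf e,\mathbf e)^{-1}$ and the vector $v_t$ of average residuals has entries at most $3\gamma$ in absolute value.

For every design, $k_t\succeq k/(1+t/\min\upsilon^2)$. Also, $k_{t_0}$ is Lipschitz uniformly in the initial design. So $s_t^2(\cdot)$ is $C$-Lipschitz, with $C$ independent of $t$ and $\Lambda$. For small $\gamma$, both the supremum norm and the Lipschitz constant of $\mu_t-\mu_{t_0}$ are at most one. Hence
$$\mu_t(e)-\mu_t(x)\ge(c\Lambda-1)\|x-e\|\ \text{ on }H_e,\qquad1\le\mu_t(a)-\mu_t(b)\le7 .$$
By (2), $x_{t+1}\in\{a,b\}$ whenever $c\Lambda-1>C/\alpha_t^*$.

At $t=t_0$, we have $\alpha_t^*\ge u_t(a)\ge\frac38(c\Lambda-1)$. For large $\Lambda$, (2) then excludes $b$ as well, so $x_{t_0+1}=a$.

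Afterwards $a$ is the incumbent. The quantity $s_t^2(b)$ is at least the variance of $f(a)$ given $f(b)$ and $t_0+1$ noisy observations. Therefore
$$s_t^2(b)\ge s_\circ^2:=\frac{1-g(1)^2}{1+(t_0+1)/\min\upsilon^2},\qquad\alpha_t^*\ge G(-7,s_\circ)>0 .$$
This bound does not depend on $\Lambda$. For large $\Lambda$ we get $x_{t+1}\in\{a,b\}$, and $\alpha_t(a)=0$ forces $x_{t+1}=b$.

For the RKHS claim, take $f=f_\circ$. Under the prior, with positive probability $f$ is within $\gamma$ of $f_\circ$ at $a$ and $b$, and is larger at $x_\circ$ than at both. ∎

For the squared exponential kernel, Theorem 2 contradicts the sublinear regret bound of Zhou et al. (2023) once their threshold $\kappa$ and failure probability $\delta$ are small. The invalid step is their Lemma 2, which bounds $\sum_t\sigma_{t-1}^2(x)$ by a multiple of the maximum information gain for every fixed $x$. That bound holds along the evaluated points. At the incumbent $a$ above, the sum grows linearly.

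## 6 Discussion and conclusions

Corrected EI computes the intended expectation exactly, but maximizing it is not a consistent sampling policy. For the Matérn-1/2 kernel, the correction turns almost sure convergence into almost sure failure.

The remedy known from finite domains restores consistency. If the incumbent is evaluated together with each selected point, then $\sigma_t(a_t)\to0$. The argument in Section 4.2 then gives $\alpha_t^*\to0$ and $f(a_t)\to f^*$.

We prove almost sure failure only for the Matérn-1/2 kernel in one dimension. For the other cases in Theorem 2, we do not know whether the probability of failure is one. Both theorems assume fixed hyperparameters and exact maximization of the acquisition function. Their constants are very small, so they do not predict the size of the error at practical budgets, and we report no experiments.

## Appendix A. Supplements for lemmas

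### Proof of Lemma 3

The kernel $k_t$ is the Green function of $\varphi\mapsto-\varphi''+\varphi\,m_t$. Thus $k_t(x,y)=g_-(x)g_+(y)$ for $x\le y$. Here $g_-$ is positive and increasing, $g_+$ is positive and decreasing, and $g_-'g_+-g_-g_+'=1$.

(a) For $x<y$ we have $0\le g_-'(x)g_+(y)\le g_-'(x)g_+(x)\le1$, and symmetrically on the other side. Reproducing the constant function gives $\int k_t(\cdot,y)\,dm_t=1$. Next, $\sigma_t^2(x)\ge k_t(x,y)\ge\sigma_t^2(y)-|x-y|$. Finally, $s_t^2(x,y)$ is at most its prior value $2(1-e^{-|x-y|/2})$.

(b) Use the product form and $(\log(g_-/g_+))'=\sigma_t^{-2}$.

(c) The precision-weighted average of the observations in $I$ estimates $f(x)$, for $x\in I$, with mean squared error at most $r+1/n_t(I)$. The tent has energy at most $4/r+r/4+n_t(I)$.

(d) Compare the increments with those of Brownian motion by the Sudakov–Fernique inequality, and apply Gaussian concentration. ∎

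### Proof of Lemma 4

By Girsanov's theorem, the law of $f-f(0)$ is absolutely continuous with respect to Wiener measure on $[0,\ell]$. Absolute continuity preserves tightness, so it suffices to treat Brownian motion.

Its maximizer is unique and has the arcsine law. Given the maximizer, the two paths seen from the maximum are Brownian meanders (Denisov, 1984). The law of the standard meander is absolutely continuous with respect to that of a three-dimensional Bessel process $Y$ on $[0,1]$ (Imhof, 1984).

The law of the iterated logarithm and the rate of escape of Dvoretzky and Erdős (1951), at zero and at infinity, give
$$\sup_{v>0}\ \omega(v)^{-1}\max\{Y_v/\sqrt v,\ \sqrt v/Y_v\}<\infty\quad\text{almost surely}.$$
By scaling, the law of this supremum is unchanged when $\omega(v)$ is replaced by $\omega(v/\Delta)$. ∎

### Proof of Lemma 5

Define
$$U=\kappa^{-3}\int(f(x)-f(p))_+\,\big(1+|x-p|/\kappa^2\big)^{-5/4}\,dx .$$
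Since $\alpha_{t_\kappa}<\kappa$ everywhere, $\mathbb E[U\mid\mathcal F_{t_\kappa}]\le8$.

Suppose that $\Xi_{\kappa^2}\le M$ and $|p-x^*|=v\kappa^2$, with $v$ large in terms of $M$. Then $f^*-f(p)\ge\kappa v^{0.49}/M$, while $f^*-f\le M\kappa v^{0.459}$ within distance $v^{0.9}\kappa^2$ of $x^*$. Hence $U\ge c_Mv^{0.49+0.9-1.25}=c_Mv^{0.14}$. It follows that
$$|p-x^*|=O_P(\kappa^2),\qquad f^*-f(p)=O_P(\kappa).$$

Fix a large $D$, put $H=D^2\kappa^2$, and choose $p'\in\mathcal X$ at distance $H$ from $p$. Suppose that $\sigma^2_{t_\kappa}(p)\ge H$. At time $t_\kappa$, Lemma 3(a,b) gives
$$s^2(p,p')\ge\sigma^2(p)\big(1-\rho^2(p,p')\big)\ge H/4 .$$
Since $\alpha(p')<\kappa$, we get $u(p')\le-z_D\sqrt H/2$, where $\tau(-z_D)=2/D$. With conditional probability at least $1/2$, we then have $f^*-f(p')\ge z_D\sqrt H/2$.

On the other hand, $f^*-f(p')\le2\,\Xi_H\sqrt H$ when $|p-x^*|\le H$. Since $z_D\to\infty$ as $D\to\infty$, we conclude that $\sigma_{t_\kappa}(p)=O_P(\kappa)$.

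Put $y=\mu_{t_\kappa}(p)$. By Doob's inequality, $f(p)-y$ and $\sup_{t\ge t_\kappa}|\mu_t(p)-y|$ are $O_P(\kappa)$. So is $f^*-y$. The maximal inequality for posterior probabilities gives
$$\mathbb P\big(\exists t\ge t_\kappa:\ \bar f_t>y+M\kappa\big)\le100\,\mathbb P\big(t_\kappa<\infty,\ f^*>y+M\kappa\big).$$
The proof ends with the inequalities $\mu_t(p)\le\mu_t(a_t)\le\bar f_t$. ∎

### Proof of Lemma 8

Condition on the exposed round and call it time $0$. Measure positions from $b$ in units of $\sigma^2$, and values from the incumbent's posterior mean in units of $\sigma$. The algorithm, inequality (3) and Lemma 3(a,b,d) are unchanged. The energy keeps its form, with a rescaled measure $m_t$.

Put $p=a_0$, $W=[-K,K]$, $V=[-\frac14,\frac14]$ and $V'=[-\frac18,\frac18]$. Then
$$\sigma_0(0)=1,\qquad\mu_0(0)=-K,\qquad-2K\le\mu_0\le-K/2\ \text{ on }W,$$
$$\mu_0(p)=0,\qquad\sigma_0(p)\le1/K,\qquad\mathbb P_0(f^*\le1/K)\ge0.99 .$$
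Each new observation has precision $w_i\le K^{-3}$. Constants below are absolute, $K$ is large, and all $o(\cdot)$ terms are uniform as $K\to\infty$.

**Step 1: a tilted experiment.** Let $\psi=k_0(\cdot,0)$ and draw $\tilde f\sim\mathcal{GP}(\mu_0,k_0)$. Feed the algorithm the observations
$$y_i=\tilde f(x_i)+K\psi(x_i)+c_i+\varepsilon_i ,$$
with $c_i$ defined as follows. Let $T$ be the first time at which the new observations in $V$ have total precision at least one. Put $\nu_t=\sum_{1\le i\le t}c_iw_i\delta_{x_i}$, and let $T'$ be the first time at which its mass $|\nu_t|$ is at least $8K$. Set $c_i=K^3$ if $T<i\le T'$ and $x_i\in V$, and $c_i=0$ otherwise. We call an observation with $c_i\ne0$ a *push*.

Let $\tilde\mu_t$ be the posterior mean of $\tilde f$ based on the values $\tilde f(x_i)+\varepsilon_i$. By linearity, the mean computed by the algorithm is
$$\mu_t=\tilde\mu_t+K(k_0-k_t)(\cdot,0)+\int k_t(\cdot,y)\,d\nu_t(y).\tag{10}$$
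We also use the resolvent identity, for $j\le t$:
$$(k_j-k_t)(x,y)=\sum_{j<i\le t}w_i\,k_t(x,x_i)\,k_j(x_i,y)\ge0 .\tag{11}$$

For suitable constants $C$ and $C_1$, the following event $E$ has probability at least $1/2$: for all $t$,
$$\max\tilde\mu_t\le1/K,\qquad\tilde\mu_t(p)\ge-C/K,$$
$$\sup_V|\tilde\mu_t-\mu_0|\le C_1-1,\qquad\sup_W|\tilde\mu_t-\mu_0|\le C\sqrt K .$$
If the first bound fails, the posterior probability of $\{\max\tilde f>1/K\}$ reaches $1/2$. This has probability at most $0.02$. The other bounds follow from Doob's inequality and Lemma 3(d).

We will show that $T'=\infty$ on $E$, so that $V$ is evaluated only finitely often. In Steps 2 to 5 we work on $E$, at times $t\le T'$.

**Step 2: preliminary bounds.** Since $\psi\ge3/4$ on $V$ and $\mathcal E_0(\psi)=1$, we have $m_0(V)\le16/9$. The new precision in $V$ is at most $2$. So the unit tent on $V$ has energy less than $12$, and
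$$\sigma_t(x)\ge\tfrac17,\qquad s_t(x,y)\ge\tfrac17\qquad(x\in V',\ y\notin V).\tag{12}$$

Suppose that $|\mu_t(a_t)|,|\mu_t(p)|\le C/K$ and that $x=x_{t+1}$ has $\sigma_t(x)\le3$. Let $y$ satisfy $\sigma_t(y)\ge1/7$ and $\zeta=-\mu_t(y)/\sigma_t(y)\in[0,CK]$. We claim that
$$\mu_t(x)+\zeta\sigma_t(x)\ge-C\sqrt K .\tag{13}$$
We may assume that $\mu_t(x)\le-\sqrt K$. Comparing $x$ with $p$ in (3) gives $\alpha_t^*\le C/\sqrt K$. Since $\alpha_t^*\ge\phi(0)s_t(p)+u_t(p)$, we get $\sigma_t(a_t)\le C/\sqrt K$. Hence $u_t(y)/s_t(y)\ge-\zeta-C\sqrt K$ and $s_t(x)\le Cs_t(y)$.

Now $\alpha_t(x)\ge\alpha_t(y)$, and $(\log\tau)'\ge1$ on $(-\infty,0]$. So $u_t(x)/s_t(x)\ge-\zeta-C\sqrt K$. Multiplying by $s_t(x)\le\sigma_t(x)+C/\sqrt K$ proves (13).

Apply (13) at $t=0$ to every $y\in W$ with $\sigma_0(y)\ge1/7$. The other points of $W$ satisfy $\mu_0+K\sigma_0\le-K/3$. We obtain
$$\sigma_0\le3,\qquad\mu_0+K\sigma_0\le C\sqrt K\qquad\text{on }W.\tag{14}$$
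Lemma 3(a,b) now gives $\rho_0(x,0)\le e^{-|x|/18}$ on $W$, and
$$k_t(x,y)\le9e^{-(K-1)/18}\qquad(x\notin W,\ y\in V).\tag{15}$$
By (10), it follows that $\mu_t\le2/K$ outside $W$ and that $|\mu_t(p)|\le C/K$. In particular, (13) applies whenever $\mu_t\le0$ on $W$ and $x_{t+1}\in W$.

**Step 3: the first stage singles out the point $0$.** For $t\le T$, put $\Theta_t=\mu_0+K(k_0-k_t)(\cdot,0)$. Then $\Theta_t(0)=-K\sigma_t^2(0)$. The difference $\mu_t-\Theta_t$ is $O(1)$ on $V$ and $O(\sqrt K)$ on $W$.

Let $Y_x=f(x)/\sigma_0(x)-f(0)$. Let $D_t(x)\ge0$ be the decrease in the variance of $Y_x$ when $k_0$ is replaced by $k_t$. Expanding the covariances gives the identity
$$\Theta_t(x)+K\sigma_t(0)\sigma_t(x)=\mu_0(x)+K\sigma_0(x)-\frac{K\sigma_0(x)}2\Big[D_t(x)+\Big(\frac{\sigma_t(x)}{\sigma_0(x)}-\sigma_t(0)\Big)^2\Big].\tag{16}$$
On $V'$, (12), (14) and (16) give $\Theta_t\le-cK$. On $W\setminus V'$, we have
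$$\Theta_t\le\mu_0+K\psi\le(1-\rho_0(\cdot,0))\,\mu_0+C\sqrt K\le-cK .$$
So (13) applies with $y=0$, for which $\zeta=K\sigma_t(0)+O(1)$. Together with (14) and (16), it yields
$$D_t(x_{t+1})\le C/\sqrt K\qquad\text{whenever }x_{t+1}\in V.\tag{17}$$

Fix $\theta>0$, and let $x\in W$ satisfy $|x|\ge\theta$ and $\sigma_0(x)\ge1/7$. The function $y\mapsto\mathrm{Cov}_0(Y_x,f(y))$ is 8-Lipschitz. Its values at $x$ and $0$ are $\sigma_0(x)(1-\rho_0(x,0))$ and $\rho_0(x,0)-1$. Both have absolute value at least $2\gamma$, for some $\gamma=\gamma(\theta)>0$.

Let $I\subset V$ be an interval that lies within distance $\gamma/8$ of $x$, or within that distance of $0$. Suppose that it carries new precision $n\in(0,2]$. The weighted average of its observations has variance at most $4/n$, and its covariance with $Y_x$ has absolute value at least $\gamma$. Therefore
$$D_t(x)\ge\gamma^2n/4 .\tag{18}$$

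Cover $V\setminus(-\theta,\theta)$ by finitely many subintervals of length at most $\gamma/8$. By (17) and (18), each receives precision $o(1)$ up to time $T$. Since $\theta$ is arbitrary, every fixed neighborhood of $0$ has precision at least $1/2$ at time $T$, for large $K$.

If $T=\infty$, there is nothing more to prove. Otherwise put $\bar K=K\sigma_T(0)$, and apply (18) to a neighborhood of $0$. By (16), the function $\Theta_T+\bar K\sigma_T$ vanishes at $0$ and is at most $C\sqrt K$ on $W$. For every fixed $\theta>0$ and large $K$, it satisfies
$$\Theta_T+\bar K\sigma_T\le-c_\theta K\qquad\text{on }W\setminus(-\theta,\theta).\tag{19}$$

**Step 4: the pushes build one narrow peak.** Put $\kappa_0=G(-2C_1-4,\frac17)$. Fix $\delta\le1/200$ with $2\delta^2+\sqrt{2\delta}<\kappa_0$, and let $Z=[-\delta,\delta]$. For $t\ge T$, put
$$\Theta_t=\Theta_T+\int k_T(\cdot,y)\,d\nu_t(y).$$
We prove by induction that all evaluations in $W$ after time $T$ lie in $Z$.

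While this holds, the pushes have total precision at most $9/K^2$. By (11), (15) and Lemma 3(a), we get $0\le k_T-k_t\le C/K^2$ on $W\times V$. Thus (10) gives
$$|\mu_t-\Theta_t|\le C_1\ \text{ on }V,\qquad|\mu_t-\Theta_t|\le C\sqrt K\ \text{ on }W.\tag{20}$$

Let $\pi_t=\sigma_T\nu_t$, with total mass $\lambda_t$. On $Z$, define
$$M=\bar K+\Theta_T/\sigma_T,\qquad F_t=\bar K+\Theta_t/\sigma_T=M+\int\rho_T(\cdot,y)\,d\pi_t(y).$$
Then $M(0)=0$ and $M\le C\sqrt K$. Let $T''$ be the first time after $T$ at which $\max_Z\Theta_t\ge-C_1$. Up to $T''$, we add to the induction hypothesis that each push satisfies
$$F_{i-1}(x_i)\ge\max_ZF_{i-1}-C\sqrt K .\tag{21}$$
We first deduce from this hypothesis that
$$\max_ZF_t\ge\lambda_t-o(K).\tag{22}$$

Define
$$H_t=-\int M\,d\pi_t+\frac12\iint(1-\rho_T)\,d\pi_t\,d\pi_t .$$
A push that adds mass $\beta\le2$ to $\pi_t$ at $x$ increases $H_t$ by $\beta(\lambda_t-F_t(x))$. Averaging $F_t$ over $\pi_t$ gives
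$$\max_ZF_t\ge\lambda_t-2H_t/\lambda_t-C\sqrt K .\tag{23}$$

While $\lambda_t\le K^{3/4}$, (21) and $F_t(0)\ge0$ give $M(x)\ge-2K^{3/4}$ at each push. By (19), these pushes are at distance $o(1)$ from $0$. By (12) and Lemma 3(b), it follows that $F_t(0)\ge(1-o(1))\lambda_t$. Hence $(H_t)_+=o(\lambda_t^2)$ when $\lambda_t$ first exceeds $K^{3/4}$.

At each later push, (21) and (23) give $H_{t+1}\le(1+2\beta/\lambda_t)H_t+C\sqrt K\beta$. Therefore
$$\frac{(H_{t+1})_+}{\lambda_{t+1}^2}\le\frac{(H_t)_+}{\lambda_t^2}+C\sqrt K\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big).$$
The last terms sum to at most $CK^{-1/4}$. So $(H_t)_+=o(\lambda_t^2)$ from then on, and (23) proves (22). For $\lambda_t\le K^{3/4}$, (22) is immediate.

To close the induction, let $t<T''$ and $\zeta'=\bar K-\max_ZF_t\in[0,K]$. On $W\setminus(-\delta,\delta)$, (19), (20) and (22) give
$$\mu_t+\zeta'\sigma_t\le\Theta_T+(\lambda_t+\zeta')\sigma_T+C\sqrt K\le-c_\delta K/2 .\tag{24}$$
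Also $\mu_t\le0$ on $Z$. If $x_{t+1}\in W$, we may thus apply (13) with $y$ a maximizer of $F_t$, for which $\zeta=\zeta'+O(1)$. By (24), this forces $x_{t+1}\in Z$, and dividing (13) by $\sigma_T(x_{t+1})$ gives (21). In particular, $\lambda_t\le\bar K+o(K)$ up to time $T''$.

**Step 5: the peak is not evaluated while it leads.** For $t\ge T''$, we continue the induction with the hypothesis $\max_Z\Theta_t\le C_1+3$ in place of (21). The function $\Theta_t$ changes only at pushes, and each push raises it by at most $2$. So the hypothesis holds at $T''$.

Since $k_T\ge1/100$ on $Z\times Z$, the hypothesis bounds the mass added after $T''$ by a constant. Thus we still have $\lambda_t\le\bar K+o(K)$, and $\mu_t\le-c_\delta K/2$ on $W\setminus(-\delta,\delta)$. The incumbent therefore lies either in $Z$ or outside $W$.

If $a_t\in Z$, evaluate $\alpha_t$ at $p$. Otherwise, evaluate it at a maximizer of $\Theta_t$ in $Z$. In both cases, (12) and (20) give $\alpha_t^*\ge\kappa_0$. Comparison with $p$ in (3) then excludes $x_{t+1}\in W\setminus Z$.

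It remains to exclude a push when $\max_Z\Theta_t\ge C_1+1$. In that case $\max_Z\mu_t\ge1$. In the original units, $\mu_t''=\mu_t/4$ between evaluated points. By condition (iii) and $|\mu_t|\le CK$ on $Z$, this gives $|\mu_t''|\le1$ in the present units, between evaluated points of $Z$.

At the endpoints of $Z$ we have $\mu_t\le-c_\delta K/2$. Hence a maximizer of $\mu_t$ in $Z$ is either an evaluated point or a stationary point. In both cases, some evaluated point of $Z$ has mean at least $\max_Z\mu_t-2\delta^2$. Therefore $a_t\in Z$, and for every $x\in Z$,
$$\alpha_t(x)\le u_t(x)_++s_t(x)\le2\delta^2+\sqrt{2\delta}<\kappa_0 .$$
No push occurs, and the induction is complete. We conclude that $|\nu_t|\le7\lambda_t\le7K+o(K)<8K$ at all times, so $T'=\infty$.

**Step 6: returning to the posterior law.** Let $\mathbb Q$ be the joint law of $\tilde f+K\psi$ and the observations in the tilted experiment. The Cameron–Martin formula and the chain rule give
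$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)=\frac{K^2}2+\frac12\,\mathbb E_{\mathbb Q}\sum_ic_i^2w_i\le\frac{K^2}2+\frac{K^3(8K+1)}2\le5K^4 .$$
Let $A$ be the event that $V$ is evaluated only finitely often. We have shown that $\mathbb Q(A)\ge1/2$. The data processing inequality gives
$$5K^4\ge\mathbb Q(A)\log\frac1{\mathbb P_0(A)}-\log2,$$
so $\mathbb P_0(A)\ge\frac14e^{-10K^4}$. By Lemmas 2 and 3(c), $A\subset L^c$ up to a null set. ∎
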